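\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Meilijson's volatility estimator from a geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meilijson found the best unbiased estimator of the variance of a
driftless Brownian Motion that is quadratic in the close, high and
low of the path, once the path has been flipped so as to close above
its open. Its efficiency is $7.7322$, against $7.4$ for the
Garman--Klass estimator. This note gives a short, self-contained
proof. On a time window of exponential length, the law of the three
pieces into which the open and the close cut the range is a
geometric series, in each term of which the three variables
separate. One formula then gives all the moments required. Neither
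the reflection series nor the moments computed by Garman and Klass
are used.

\medskip

{\bf Keywords and phrases:} Garman--Klass, Brownian Motion,
volatility, exponential time.

{\bf MSC2020:} 62F10, 60J65, 62P05
\end{abstract}

\section{Introduction}

Daily price records usually list the high and the low along with the
open and the close, and the two extra numbers greatly sharpen the
estimation of volatility. Let the log-price $B$ be a driftless
Brownian Motion with $B(0)=0$ and variance $\sigma^2$ per unit time,
and let $S_1=(c,h,l)$ consist of its final value, maximum and
minimum on $[0,1]$. The {\em efficiency} of an unbiased estimator of
$\sigma^2$ is $\mathrm{Var}(c^2)=2\sigma^4$ divided by its variance.
Garman \& Klass (1980) found the best unbiased quadratic form in
$S_1$. With rounded coefficients it reads
\[
\hat\sigma^2_{GK}=0.511(h-l)^2-0.019\,(c(h+l)-2hl)-0.383\,c^2 ,
\]
and its efficiency is $7.4$. Meilijson (2008) showed how to improve
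on it.

\medskip
\noindent {\bf The flipped statistic and four basic estimators}.
Let $S_2=(C,H,L)$ equal $(c,h,l)$ if $c\ge0$ and $(-c,-l,-h)$
otherwise. The open and the close cut the range into pieces of
lengths $\delta=-L$, $C$ and $\Delta=H-C$. With
$\kappa=2\log 2-\frac54$, Meilijson's basic estimators are
\begin{equation}\label{four}
\hat\sigma_1^2=2(\delta^2+\Delta^2),\qquad
\hat\sigma_2^2=C^2,\qquad
\hat\sigma_3^2=2C(\delta+\Delta),\qquad
\hat\sigma_4^2=\delta\Delta/\kappa .
\end{equation}

\begin{theorem}[Meilijson]
The estimators \eqref{four} are unbiased, with covariance matrix
$\sigma^4\Sigma$, where $\Sigma$ is given in closed form in
\eqref{Sigma}. Among all unbiased quadratic forms in $S_2$, exactly
one has least variance. It is
$\hat\sigma^2=\sum_{i=1}^4\alpha_i\hat\sigma_i^2$, with variance
$v\sigma^4$, where $v=1/(\one^T\Sigma^{-1}\one)$ and
$\alpha=v\,\Sigma^{-1}\one$. To the digits shown,
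\begin{equation}\label{values}
\alpha=(0.273520,\ 0.160358,\ 0.365212,\ 0.200910),\qquad
v=0.258658 ,
\end{equation}
and the efficiency is $2/v=7.73221$. Every unbiased quadratic form
in $S_1$, including that of Garman and Klass, has strictly larger
variance.
\end{theorem}

\noindent {\bf The original proof and the present one}.
The work lies in finding the second and fourth moments of $S_2$.
Meilijson collects them from three sources. Those involving one
extreme come from the densities of $(C,H)$ and $(C,L)$. Five
identities involving both extremes are quoted from Garman \& Klass.
The remaining moment, $E[CHL^2]$, is obtained by differentiating the
two-sided reflection series twice and integrating each Gaussian term
three times. The results are then converted into moments of
$(C,\delta,\Delta)$.

Here the window is given an independent exponential length, which
only multiplies each moment by a known constant. The law of
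$(C,\delta,\Delta)$ is then described by the function
$2\sinh a\,\sinh b/\sinh(a+b+x)$. Expanding the denominator
separates $x$, $a$ and $b$, and the only integral left to evaluate
is $\int_0^\infty x^pe^{-\lambda x}dx$. The outcome, Lemma
\ref{moments}, replaces all three sources as well as the conversion.

\medskip
\noindent {\bf Earlier work}.
Exponential stopping is a standard device, applied to high, low and
close data by Rogers \& Satchell (1991). Lemma \ref{green} is the
classical Green function of an interval (see Borodin \& Salminen
(2002)). The closest relative of Lemma \ref{moments} is the series
of Garman \& Klass that generates the moments of $(c,h,l)$; it does
not yield $E[CHL^2]$. The variables $\delta$ and $\Delta$, the use
of their symmetry and the final minimization are Meilijson's, as is
the suggestion that these variables may be the natural ones to work
with. What this note adds is their separation at an exponential
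time.

The optimality in the Theorem is among quadratic forms. Wider
classes are studied by Bollerslev, Li \& Li (2024) and by Saichev,
Sornette \& Filimonov (2009), who find numerically that the best
homogeneous estimator has variance $0.2583\sigma^4$.

\medskip
\noindent {\bf A side remark on the Cram\'er--Rao bound}.
Meilijson accompanies the Theorem with three numerical findings: the
value $8.471$ of the Cram\'er--Rao bound on efficiency, simulations
for heavy-tailed random walks, and a check that the bound is not
attained. The first two are not recomputed here. The third has a
quick proof, under the regularity conditions that he also assumes
(see Joshi (1976)). Put $\theta=\sigma^2$ and let $f_\theta$ be the
density of the data. By scaling, the Fisher information is
$\nu/\theta^2$ for a constant $\nu$. If an unbiased $U$ attained the
bound for all $\theta$, then
$\partial_\theta\log f_\theta=\nu(U-\theta)/\theta^2$, so
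$\theta^\nu f_\theta=f_1e^{\nu U(1-1/\theta)}$. Fatou's lemma would
give $\liminf_{\theta\to\infty}\theta^\nu P_\theta(h-l<1)>0$. But
for integer $\theta$ the window splits into $\theta$ pieces with
independent standard normal increments, so
$P_\theta(h-l<1)\le0.7^{\,\theta}$, a contradiction. This remark is
not used below.

\section{Derivation}

By scaling, it is enough to treat $\sigma=1$.

\subsection{The joint density of $(C,\delta,\Delta)$ at an
exponential time}

Let $T$ be exponential with mean $2$ and independent of $B$. Write
$P^*$ and $E^*$ when the statistics are read from the window
$[0,T]$, and keep $P$ and $E$ for $[0,1]$.

\begin{lemma}\label{green}
For $a>0$ and $0<x<y$,
\[
P^*(c\in dx,\ l>-a,\ h<y)
=\frac{\sinh a\,\sinh(y-x)}{\sinh(a+y)}\,dx .
\]
\end{lemma}

The standard proof is recalled in the Appendix. On $\{c>0\}$ the
triple $(C,\delta,\Delta)$ is $(c,-l,h-c)$, and $\{c<0\}$
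contributes equally, because $-B$ is a Brownian Motion with the same
$S_2$. Differentiate in $a$ and $y$, and put $b=y-x$. This shows
that the $P^*$-density of $(C,\delta,\Delta)$ on $x,a,b>0$ is
$\partial_a\partial_bK$, where
\begin{equation}\label{series}
K=\frac{2\sinh a\,\sinh b}{\sinh(a+b+x)}
=\frac{e^{-x}(1-e^{-2a})(1-e^{-2b})}{1-e^{-2(a+b+x)}}
=\sum_{n=0}^\infty e^{-(2n+1)x}F_n(a)F_n(b)
\end{equation}
and $F_n(a)=e^{-2na}-e^{-2(n+1)a}$. This density carries all the
mass, since $K$ vanishes when $ab=0$ and tends to $e^{-x}$ as
$a,b\to\infty$.

\begin{lemma}\label{moments}
Let $d_q=d_q(n)=n^{-q}-(n+1)^{-q}$. For integers $p,q,r\ge0$ with
even sum $2k$,
\begin{equation}\label{master}
E[C^p\delta^q\Delta^r]
=\frac{p!\,q!\,r!}{2^{k+q+r}\,k!}\,(1+s_{pqr}),
\qquad
s_{pqr}=\sum_{n=1}^\infty\frac{d_q\,d_r}{(2n+1)^{p+1}} .
\end{equation}
\end{lemma}

\begin{proof}
Since $F_n'(a)=2(n+1)e^{-2(n+1)a}-2ne^{-2na}$,
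\[
\int_0^\infty a^qF_0'(a)\,da=\frac{q!}{2^q},\qquad
\int_0^\infty a^qF_n'(a)\,da=-\frac{q!}{2^q}\,d_q\quad(n\ge1).
\]
Also $|F_n'|\le2n+2$ and $\int_0^\infty a^q|F_n'(a)|\,da\le2\,q!$.
So for fixed $x>0$ the series \eqref{series} may be differentiated
in $a$ and $b$, and then integrated against $a^qb^r$, term by term:
\[
E^*[C^p\delta^q\Delta^r]
=\frac{q!\,r!}{2^{q+r}}\int_0^\infty x^p
\Big(e^{-x}+\sum_{n=1}^\infty d_q\,d_r\,e^{-(2n+1)x}\Big)dx
=\frac{p!\,q!\,r!}{2^{q+r}}\,(1+s_{pqr}).
\]
The last step is monotone convergence. By Brownian scaling, the left
side is $E[C^p\delta^q\Delta^r]$ times $E[T^k]=2^kk!$.
\end{proof}

\subsection{The second moments: unbiasedness}

Formula \eqref{master} is symmetric in $q$ and $r$, and $s_{pqr}=0$
when $qr=0$, because $d_0=0$. Hence
\[
E[C^2]=1,\qquad
E[C\delta]=E[C\Delta]=E[\delta^2]=E[\Delta^2]=\tfrac14 .
\]
From now on sums run over $n\ge1$, and $m=2n+1$, $u=n(n+1)$. Then
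\[
d_1=\frac1u,\qquad d_2=\frac m{u^2},\qquad
d_3=\frac{m^2-u}{u^3},\qquad d_4=\frac{m(2u+1)}{u^4},
\]
and each $\sum d_q$ with $q\ge1$ telescopes to $1$. Fractions are
split by means of the identity $m^2-4u=1$. It gives
$\frac1{mu}=\frac1n+\frac1{n+1}-\frac4{2n+1}$, so by the alternating
series for $\log2$,
\begin{equation}\label{log}
\sum\frac1{mu}=2(1-\log2)-2\big(\log2-\tfrac12\big)
=\tfrac12-2\kappa .
\end{equation}
Therefore
\[
s_{011}=\sum\frac1{mu^2}=\sum\Big(d_2-\frac4{mu}\Big)=8\kappa-1,
\qquad E[\delta\Delta]=\tfrac18(1+s_{011})=\kappa .
\]
Thus all four estimators \eqref{four} have mean $1$.

\subsection{The fourth moments}

The cases of \eqref{master} with $q=0$ are
\[
E[C^4]=3,\quad E[C^3\Delta]=\tfrac38,\quad
E[C^2\Delta^2]=\tfrac18,\quad E[C\Delta^3]=\tfrac3{32},\quad
E[\Delta^4]=\tfrac3{16}.
\]
Up to symmetry, four cases remain. Write $\zeta=\zeta(3)=\sum n^{-3}$.
Then
\[
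\sum\frac1{m^3}=\tfrac78\zeta-1,\qquad
\sum\frac m{u^3}=\sum\Big(\frac1{n^3}+\frac1{(n+1)^3}-d_2\Big)
=2\zeta-2 .
\]
Together with \eqref{log}, these give
\begin{align*}
s_{211}&=\sum\frac1{m^3u^2}
 =\sum\Big(d_2-\frac8{mu}+\frac{16}{m^3}\Big)=16\kappa+14\zeta-19,\\
s_{112}&=\sum\frac1{mu^3}
 =\sum\frac m{u^3}-4s_{011}=2\zeta+2-32\kappa,\\
s_{022}&=\sum\frac m{u^4}
 =\sum\Big(d_4-\frac{2m}{u^3}\Big)=5-4\zeta,\\
s_{013}&=\sum\frac{m^2-u}{mu^4}
 =s_{022}-s_{112}=3-6\zeta+32\kappa .
\end{align*}
The corresponding factors in \eqref{master} are $\frac1{16}$,
$\frac1{32}$, $\frac1{32}$ and $\frac3{64}$, so
\begin{align*}
E[C^2\delta\Delta]&=\kappa+\frac{7\zeta-9}8, &
E[C\delta\Delta^2]&=\frac{2\zeta+3}{32}-\kappa,\\
E[\delta^2\Delta^2]&=\frac{3-2\zeta}{16}, &
E[\delta\Delta^3]&=\frac{3\kappa}2+\frac{6-9\zeta}{32}.
\end{align*}

\subsection{The covariance matrix}

Multiplying the estimators \eqref{four} in pairs, and using the
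symmetry between $\delta$ and $\Delta$,
\begin{equation}\label{Sigma}
\begin{aligned}
\Sigma_{11}&=8E[\Delta^4+\delta^2\Delta^2]-1
 &&=2-\zeta &&\approx0.797943097,\\
\Sigma_{22}&=E[C^4]-1 &&=2,\\
\Sigma_{33}&=8E[C^2\Delta^2+C^2\delta\Delta]-1
 &&=8\kappa+7\zeta-9 &&\approx0.504753211,\\
\Sigma_{44}&=E[\delta^2\Delta^2]/\kappa^2-1
 &&=(3-2\zeta)/(16\kappa^2)-1 &&\approx1.004876217,\\
\Sigma_{12}&=4E[C^2\Delta^2]-1 &&=-1/2,\\
\Sigma_{13}&=8E[C\Delta^3+C\delta\Delta^2]-1
 &&=(1+\zeta)/2-8\kappa &&\approx0.010673563,\\
\Sigma_{14}&=4E[\delta\Delta^3]/\kappa-1
 &&=5+(6-9\zeta)/(8\kappa) &&\approx0.580785506,\\
\Sigma_{23}&=4E[C^3\Delta]-1 &&=1/2,\\
\Sigma_{24}&=E[C^2\delta\Delta]/\kappa-1
 &&=(7\zeta-9)/(8\kappa) &&\approx-0.537074382,\\
\Sigma_{34}&=4E[C\delta\Delta^2]/\kappa-1
 &&=(2\zeta+3)/(8\kappa)-5 &&\approx-0.043711125.
\end{aligned}
\end{equation}

\subsection{The best estimator, and comparison with Garman--Klass}

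Quadratic forms in $S_2$ are the same as quadratic forms in
$(C,\delta,\Delta)$. Wiener measure has full support, so this triple
charges every open subset of the positive octant, and no nonzero
form is almost surely constant. The variance is therefore positive
definite on the six-dimensional space of forms, and has a unique
minimizer on the hyperplane of forms with mean $1$.

By Lemma \ref{moments}, interchanging $\delta$ and $\Delta$
preserves means and variances. The minimizer, being unique, is
symmetric in $\delta$ and $\Delta$, so it is a combination
$\sum w_i\hat\sigma_i^2$ with $\one^Tw=1$. The vector $\alpha$ of the
Theorem satisfies $\Sigma\alpha=v\one$ and $\one^T\alpha=1$, so every
such combination has variance
\[
w^T\Sigma w=v+(w-\alpha)^T\Sigma(w-\alpha).
\]
The minimum is thus $v$, attained at $w=\alpha$. Solving the
$4\times4$ system gives \eqref{values}.\footnote{The digits can be
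checked without inverting $\Sigma$. The entries of
$\tilde\alpha=(0.27352017,\ 0.16035805,\ 0.36521174,\ 0.20091004)$
sum to $1$, and each entry of $\Sigma\tilde\alpha$ is within
$10^{-8}$ of $v_0=0.25865825$. The matrix $\Sigma-I/5$ is positive
definite, its pivots being about $0.60$, $1.38$, $0.12$, $0.23$. So
$\varepsilon=\tilde\alpha-\alpha$ satisfies
$|\varepsilon|^2/5\le\varepsilon^T\Sigma\varepsilon
=\varepsilon^T(\Sigma\tilde\alpha-v_0\one)
\le2\cdot10^{-8}|\varepsilon|$, whence $|\varepsilon|\le10^{-7}$.
Finally, $v=\alpha^T\Sigma\tilde\alpha$ is a weighted average of the
entries of $\Sigma\tilde\alpha$, so $|v-v_0|\le10^{-8}$.}

Now let $Q$ be any unbiased quadratic form in $S_1$. Since
$(-c,-l,-h)$ has the same law as $(c,h,l)$, the estimator
\[
\bar Q=\tfrac12\big[Q(c,h,l)+Q(-c,-l,-h)\big]
=\tfrac12\big[Q(C,H,L)+Q(-C,-L,-H)\big]
\]
is unbiased and $\mathrm{Var}(\bar Q)\le\mathrm{Var}(Q)$. It is a
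quadratic form in $S_2$ in which $CH$ and $CL$ have the same
coefficient. In $\hat\sigma^2$ these coefficients are
$2\alpha_3-4\alpha_1\approx-0.36$ and
$\alpha_4/\kappa-2\alpha_3\approx0.74$. Hence
$\bar Q\ne\hat\sigma^2$, and uniqueness gives
$\mathrm{Var}(Q)\ge\mathrm{Var}(\bar Q)>v$. This completes the proof
of the Theorem. \qed

\section{Appendix -- proof of Lemma \ref{green}}

For $z,x\in[-a,y]$ put
\[
G(z,x)=\frac{\sinh(a+\min(z,x))\,\sinh(y-\max(z,x))}{\sinh(a+y)} .
\]
As a function of $z$, $G$ is continuous, vanishes at both ends and
solves $G''=G$ away from $x$. At $z=x$ its slope drops by $1$, by the
addition formula for $\sinh$. So for continuous $g$, the function
$\psi(z)=\int_{-a}^yG(z,x)g(x)\,dx$ is $C^2$, vanishes at both ends
and solves $\psi-\psi''=g$. Let $\tau$ be the exit time of $B$ from
$(-a,y)$. By It\^o's formula,
\[
e^{-t/2}\psi(B(t))+\int_0^t\tfrac12e^{-s/2}g(B(s))\,ds ,
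\]
stopped at $\tau$, is a bounded martingale. Hence
\[
\int_{-a}^yG(0,x)g(x)\,dx=\psi(0)
=E\int_0^\tau\tfrac12e^{-s/2}g(B(s))\,ds
=E\big[g(B(T));\,T<\tau\big].
\]
The event $\{T<\tau\}$ is $\{l>-a,\ h<y\}$ for the window $[0,T]$,
and for $x>0$ the kernel $G(0,x)$ is the expression in the lemma.
\qed

\end{document}
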